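# Poisson Marginals for Network Count Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson INAR(1) process has a linear conditional mean and Poisson marginals. Its network extension, GNARI, keeps the first property but generally loses the second. We ask when a count network time series can have both. With positive intercepts, and nonnegative coefficients summing to less than one at each node, we show that it always can.

We then require the NGNAR form: each node is drawn from a distribution indexed by its conditional mean, and the nodes are joined by a prescribed positive copula. The distributions are ours to choose. Poisson marginals are attainable whenever the coefficient sum at each node is below an explicit function $\rho^*(\mu)$ of that node's mean. This function exceeds $3/4$, tends to $3/4$ as $\mu\to0$, and is best possible over directed networks and positive copulas. The proof rests on a sharp convex-order inequality for weighted sums of arbitrarily dependent Poisson variables.

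Finally, we take the softplus response with a large common intercept and a single network parameter $\beta\in(-1,0)$, with normalised weights and no isolated nodes. Poisson marginals are attainable if $\beta>-1/(e-1)$. They are impossible if $\beta<-1/(e-1)$ and some node has only one neighbour.

## 1 Introduction

### 1.1 Count network autoregressions

Let $\mathbf X_t=(X_{1,t},\dots,X_{N,t})^T$ be counts on the nodes of a static network, which may be directed, and let $\mathcal F_t$ be their history up to time $t$. The models of Liu and Nason (2023) have conditional means

$$
\mathbb E(X_{i,t}\mid\mathcal F_{t-1})=M_{i,t}=g(L_{i,t}),\qquad
L_{i,t}=\lambda_i+\sum_{j=1}^p\sum_{q=1}^N a^{(j)}_{i,q}X_{q,t-j}. \tag{1}
$$

Here $a^{(j)}_{i,i}=\alpha_{i,j}$, and $a^{(j)}_{i,q}=\beta_{j,r}w_{i,q}$ when $q$ is an $r$th-stage neighbour of $i$. The weights $w_{i,q}$ are nonnegative and sum to one over each nonempty stage. We write $A_j=(a^{(j)}_{i,q})$ and

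$$
\rho_i^{\pm}=\sum_{j,q}\max(\pm a^{(j)}_{i,q},0),\qquad \rho_i=\rho_i^++\rho_i^- .
$$

Liu and Nason's stationarity condition implies $\max_i\rho_i<1$.

By the *linear case* we mean that $g(x)=x$, all coefficients are nonnegative, all $\lambda_i>0$ and $\max_i\rho_i<1$. The stationary mean is then $\mu=(I-\sum_jA_j)^{-1}\lambda$. The GNARI model realises this conditional mean by binomial thinning, and the PNAR model of Armillotta and Fokianos (2024) does so with Poisson conditional distributions.

The NGNAR model draws $X_{i,t}$ from a distribution $D(M_{i,t})$. It accommodates negative coefficients through the softplus response $g(x)=\log(1+e^x)$ of Weiß, Zhu and Hoshiyar (2022).

### 1.2 The marginal distributions

A Poisson-GNARI process on a single node, with one lag, has Poisson marginals. On a network, one count can reach a node by several routes at once, and the marginals become overdispersed. This article asks whether that loss is forced by (1), or only by the chosen conditional distributions.

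**Definition 1.** A *Poisson-marginal solution* is a strictly stationary count process satisfying (1) in which every $X_{i,t}$ is Poisson distributed.

A solution is *of NGNAR type with copula $C$* if, given $\mathcal F_{t-1}$, the vector $\mathbf X_t$ has copula $C$ and marginals $D_i(M_{i,t})$. Here $D_i(m)$ is a distribution on $\mathbb N_0$ with mean $m$. We do not require $D_i$ to be an exponential family.

A copula is *positive* if $C>0$ on $(0,1]^N$. Examples are the independence copula, the comonotone copula and every copula with a positive density. We call a solution of NGNAR type *geometrically ergodic* if the Markov chain $(\mathbf X_t,\dots,\mathbf X_{t-p+1})$ is.

### 1.3 Some earlier models with Poisson marginals

Kong and Lund (2023) review the univariate constructions. The INAR(1) model (McKenzie, 1985; Al-Osh and Alzaid, 1987) has both properties, whereas the INAR($p$) model of Du and Li (1991) does not have Poisson marginals. Copying or thinning one randomly chosen past value restores them (Jacobs and Lewis, 1978; Zhu and Joe, 2006). That device relies on the candidate values having equal, or at least comparable, means. Network data need not be like this: Liu and Nason use local intercepts because New York's counties differ in level.

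Among multivariate models, the multinomial thinning of McKenzie (1988) gives Poisson marginals with one lag when the *column* sums of $A_1$ are at most one. Network models control the row sums, and a hub can make a column sum arbitrarily large. Latent Gaussian models (Jia et al., 2023) give any marginals but do not preserve (1). Côté, Cossette and Marceau (2024) obtain Poisson marginals for random fields on trees. Theory for softplus models, such as that of Lu and Zhu (2026), fixes the conditional family and studies the resulting stationary law. We work in the opposite direction.

### 1.4 Comparisons with the Poisson distribution

Write $Y\le_{cx}Z$ if $\mathbb Ef(Y)\le\mathbb Ef(Z)$ for every convex $f$. By Jensen's inequality, a Poisson-marginal solution must satisfy $M_{i,t}\le_{cx}X_{i,t}$.

Convex domination by a Poisson variable is known for sums of independent indicators (Hoeffding, 1956) and under negative dependence (Daly, 2016). We need it for weighted sums of Poisson variables with unequal means and unknown dependence. The worst case for such sums is comonotone (Dhaene et al., 2002). We know of no earlier result identifying when that worst case is still dominated.

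## 2 Existence of Poisson-Marginal Solutions

We first leave the conditional distribution unrestricted, and then turn to the main results, on solutions of NGNAR type. The proofs are collected in the appendix.

### 2.1 Unrestricted conditional distributions

**Proposition 1.** *In the linear case there is an ergodic Poisson-marginal solution whose errors $X_{i,t}-M_{i,t}$ are mutually uncorrelated.*

The construction gives each innovation count a label, and allows a node to hold at most one copy of each label. It combines Poisson superposition of binary series (Blight, 1989; Cui and Lund, 2009) with dynamics of voter-model type (Holley and Liggett, 1975).

With one lag, we can drop the condition on row sums and say exactly which matrices work.

**Proposition 2.** *Let $g(x)=x$ and $p=1$, and let $A=A_1$ be any nonnegative matrix with spectral radius below one. A Poisson-marginal solution exists for every positive $\lambda$ if and only if some $\mathcal S\subset\{0,1\}^N$, containing $0$ and the unit vectors $e_1,\dots,e_N$, satisfies $A\mathcal S\subset\operatorname{conv}\mathcal S$.*

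When $\operatorname{conv}\mathcal S$ is the cube, the condition says that the row sums are at most one. When it is the simplex, we recover McKenzie's condition on column sums. For $N=2$ these are the only possibilities.

### 2.2 A sharp inequality for dependent Poisson variables

Let $\varphi(z)=e^z-1-z$. For $y\ge m>0$ define

$$
\Psi(m,y)=\frac1y\left\{m+\frac{\varphi(y-m)\log(1+y)}{y-\log(1+y)}\right\},
\qquad
\rho^*(m)=\min_{y\ge m}\Psi(m,y). \tag{2}
$$

**Lemma 2.1.** *The minimum in (2) is attained, and $\rho^*$ is continuous. For all $m>0$,*

$$
\tfrac34<\rho^*(m)<1,\qquad \rho^*(m)\ge1-\frac{\log(1+m)}m .
$$

*Moreover, $\rho^*(m)\to3/4$ as $m\to0$, and $1-\rho^*(m)\sim(\log m)/m$ as $m\to\infty$.*

**Proposition 3.** *Let $m>0$ and $0<\rho<1$. The following are equivalent.*

1. *$\rho\le\rho^*(m)$.*
2. *We have $S\le_{cx}\operatorname{Poi}(m)$ for every finite sum $S=\lambda+\sum_na_nY_n$ of mean $m$, where $\lambda\geq 0$, $a_n\ge0$, $\sum_na_n\le\rho$, and the $Y_n$ are Poisson variables with any means and any joint law.*

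In particular, total weight $3/4$ is always safe, and no larger constant is. For Gaussian variables with variance equal to their mean, the Cauchy–Schwarz inequality shows that total weight one is safe. The gap comes from discreteness.

### 2.3 Linear models of NGNAR type

**Proposition 4.** *Consider the linear case.*

1. *Suppose that each node $i$ satisfies at least one of the following:*
   - *(a) $\rho_i<\rho^*(\mu_i)$;*
   - *(b) $\rho_i\mu_q\le\mu_i$ for every $q$ that enters $L_{i,t}$.*

   *Then, for every positive copula, there is a geometrically ergodic Poisson-marginal solution of NGNAR type.*

2. *Let $m>0$ and $\rho^*(m)<\rho<1$. There is a directed three-node model with $\rho_1=\rho_2=0$, $\rho_3=\rho$ and $\mu_3=m$ that has no Poisson-marginal solution of NGNAR type with the comonotone copula. The same holds for equicorrelated Gaussian copulas with correlation sufficiently near one.*

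Condition (a) holds whenever $\rho_i\le3/4$, whatever the intercepts. It does not involve the means of the other nodes. Condition (b) covers all models with a common stationary mean.

### 2.4 Softplus models with negative coefficients

**Proposition 5.** *Let $g$ be the softplus function, and let all intercepts equal $\lambda$.*

1. *Suppose that $\rho_i^+=\rho^+$ and $\rho_i^-=\rho^-$ for all $i$, with*
$$
\rho^++(e-1)\rho^-<1 .
$$
*There is a $\lambda_0$, depending only on $\rho^+$ and $\rho^-$, such that for every $\lambda\ge\lambda_0$ and every positive copula there is a geometrically ergodic Poisson-marginal solution of NGNAR type.*

2. *Suppose that $L_{i,t}=\lambda+\beta\sum_qw_{i,q}X_{q,t-1}$, where the sum is over first-stage neighbours and $-1<\beta<-1/(e-1)$. Suppose also that every node has a neighbour and some node has exactly one. Then, for all sufficiently large $\lambda$, there is no Poisson-marginal solution of any type.*

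Thus on every tree with at least two nodes, the model in part 2 has its high-count threshold at $\beta=-1/(e-1)\approx-0.582$. This holds for each positive copula, including the independence copula.

## 3 Examples

### 3.1 The ring network

Liu and Nason simulate on a 50-node ring with $\alpha=0.5$, $\beta=0.4$ and $\lambda=10$, so that $\mu_i=100$. Solving the stationary covariance equations gives variance-to-mean ratios of about $1.35$ for GNARI and $2.01$ for conditionally independent PNAR. Proposition 4 gives a Markov model with the same conditional means, conditionally independent nodes and exactly Poisson marginals.

If the intercepts are made local, the lower bound in Lemma 2.1 shows that this remains possible whenever all $\mu_i\ge37$. That bound is conservative: at $m=1$, $10$ and $100$, the values of $\rho^*(m)$ are about $0.82$, $0.92$ and $0.98$.

### 3.2 Where the constant 3/4 comes from

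Take comonotone $Y_1\sim\operatorname{Poi}(\varepsilon^2/2)$ and $Y_2\sim\operatorname{Poi}(\varepsilon)$, and let $S=(\rho-\frac12)Y_1+\frac12Y_2$ with $\frac12<\rho<1$. The events $\{Y_1=1\}$ and $\{Y_2=2\}$ agree up to probability $O(\varepsilon^3)$. Hence

$$
\mathbb E(S-1)^+=\left(\rho-\tfrac12\right)\frac{\varepsilon^2}2+O(\varepsilon^3).
$$

For a Poisson variable with the same mean, the corresponding value is $\varepsilon^2/8+O(\varepsilon^3)$. Domination therefore fails for small $\varepsilon$ once $\rho>3/4$.

## 4 Discussion

The linear conditional mean of GNARI is compatible with Poisson marginals throughout Liu and Nason's stationarity region. Obstructions appear when the NGNAR form and its copula are prescribed, and when a negative network parameter is too strong. Propositions 4 and 5 locate these obstructions.

Some questions remain. The families $D_i$ come from a fixed-point theorem and are not explicit. The threshold $\rho^*$ is sharp over all positive copulas, but we do not know whether the independence copula permits every $\rho_i<1$. We also do not decide the boundary cases $\rho_i=\rho^*(\mu_i)$ and $\beta=-1/(e-1)$.

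## A Proofs

### Proof of Proposition 1

At each node $q$ and time $s$, independently create $\operatorname{Poi}(\lambda_q)$ labels. Give each label an independent process $\xi_t\in\{0,1\}^N$, with $\xi_t=0$ for $t<s$ and $\xi_s=e_q$. For $t>s$, given the past, let the coordinates of $\xi_t$ be independent Bernoulli variables with mean vector $\sum_jA_j\xi_{t-j}$. These means lie in $[0,1]$ because $\rho_i<1$, and $\mathbb E\xi_t$ decays geometrically in $t-s$.

Let $\mathbf X_t$ be the sum of $\xi_t$ over all labels. The contributions to $X_{i,t}$ from different $(q,s)$ are independent Poisson variables with summable means, so $X_{i,t}$ is Poisson. The process is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic.

Given the histories of all labels up to time $t-1$, the $X_{i,t}$ are independent with means $M_{i,t}$. Since $M_{i,t}$ is $\mathcal F_{t-1}$-measurable, (1) holds and the errors are uncorrelated. ∎

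### Proof of Proposition 2

Suppose that $\mathcal S$ exists. For each $x\in\mathcal S$ choose a law on $\mathcal S$ with mean $Ax$, and use these transitions for $\xi_t$ in the previous proof. Then $\mathbb E\xi_t=A^{t-s}e_q$ is summable, and the same argument gives Poisson marginals and (1).

Conversely, take solutions with $\lambda=\varepsilon\mathbf 1$ and let $\varepsilon\to0$. Their means are $\varepsilon(I-A)^{-1}\mathbf 1$. Put $Q=\{0,1\}^N$. The Poisson marginals give

$$
P(\mathbf X_t\ne0)=O(\varepsilon),\qquad
\mathbb E(\|\mathbf X_t\|_1;\mathbf X_t\notin Q)\le N\sum_i\mathbb E(X_{i,t};X_{i,t}\ge2)=O(\varepsilon^2).
$$

Along a subsequence, $\varepsilon^{-1}P(\mathbf X_0=x,\mathbf X_1=y)\to\nu(x,y)$ for all $(x,y)\in Q^2\setminus\{(0,0)\}$. For $x\neq0$ let $\nu(x)=\sum_y\nu(x,y)$, and set $\mathcal S_0=\{0\}\cup\{x:\nu(x)>0\}$.

By stationarity, $\nu(x,y)>0$ implies $y\in\mathcal S_0$. Taking limits in $\mathbb E(\mathbf X_1;\mathbf X_0=x)=(\varepsilon\mathbf 1+Ax)P(\mathbf X_0=x)$ gives

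$$
\sum_yy\,\nu(x,y)=\nu(x)Ax .
$$

Hence $A\mathcal S_0\subset\operatorname{conv}\mathcal S_0$. Also $\sum_xx\,\nu(x)=(I-A)^{-1}\mathbf 1$ is positive, so each $e_i$ lies coordinatewise below a member of $\mathcal S_0$.

Let $\mathcal S$ consist of all points of $Q$ lying below a member of $\mathcal S_0$. Its convex hull contains every nonnegative vector lying below one of its points. Since $A\ge0$, it follows that $A\mathcal S\subset\operatorname{conv}\mathcal S$. ∎

### Proof of Lemma 2.1

Put $z=y-m$ and $d=\log(1+y)$, so that $\varphi(d)=y-d$ and

$$
1-\Psi(m,y)=\frac1y\left\{z-\frac{d\,\varphi(z)}{\varphi(d)}\right\}. \tag{3}
$$

Since $\varphi(z)/z$ is strictly increasing, (3) is positive exactly when $0<z<d$. This describes a nonempty interval of $y$, bounded locally uniformly in $m$. So the minimum is attained, is continuous in $m$, and is below one. On this interval, $1-\Psi\le d/y\le\log(1+m)/m$.

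Next let $\theta=d-z\in(0,d)$. The function $\varphi(-t)/t^2=\int_0^1(1-u)e^{-tu}\,du$ is decreasing, so

$$
\frac zd\varphi(d)-\varphi(z)
=e^d\left\{\frac\theta d\varphi(-d)-\varphi(-\theta)\right\}
\le e^d\varphi(-d)\left(\frac\theta d-\frac{\theta^2}{d^2}\right)
\le\frac{e^d\varphi(-d)}4 .
$$

Thus $1-\Psi\le de^d\varphi(-d)/\{4y\varphi(d)\}$. This is less than $1/4$, because

$$
y\varphi(d)-de^d\varphi(-d)=(e^d-1)^2-d^2e^d>0 .
$$

Finally, $\Psi(m,2m)\to3/4$ as $m\to0$. As $m\to\infty$, the choice $z=\log(m/\log m)$ makes (3) asymptotic to $(\log m)/m$. Together with the bounds above, this gives both limits. ∎

### Integrated quantiles

For integrable $Y$ and $v\in(0,1)$, define

$$
R_v(Y)=\int_{1-v}^1F_Y^{-1}(u)\,du-v\,\mathbb EY .
$$

We use the following standard facts; see Dhaene et al. (2002) and Shaked and Shanthikumar (2007, Section 3.A).

- **(R1)** If $P(Y>c)\le v\le P(Y\ge c)$, then $R_v(Y)=cv+\mathbb E(Y-c)^+-v\mathbb EY$. On an atomless space, $R_v(Y)$ is the maximum of $\mathbb E(Y-\mathbb EY;E)$ over events $E$ of probability $v$.
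- **(R2)** $R_v$ is nonnegative and subadditive, and it is additive on comonotone variables. We have $R_v(c+aY)=aR_v(Y)$ for $a\ge0$, and $R_v(-Y)=R_{1-v}(Y)$. If $Y\ge0$, then $R_v(Y)\le(1-v)\mathbb EY$.
- **(R3)** If $\mathbb EY=\mathbb EZ$, then $Y\le_{cx}Z$ exactly when $R_v(Y)\le R_v(Z)$ for all $v$. In that case there is a coupling with $\mathbb E(Z\mid Y)=Y$ (Strassen, 1965).

Write $\psi_v(m)=R_v\{\operatorname{Poi}(m)\}$ and $G_k(m)=P\{\operatorname{Poi}(m)\ge k\}$. For $k\ge1$, $G_k$ is the gamma distribution function with density $f_k(m)=m^{k-1}e^{-m}/(k-1)!$, and $G_{k-1}-G_k=f_k$.

We also use the theorem of van Zwet (1964) that gamma laws are ordered by shape in the convex transform order. In our notation, *$G_k^{-1}\circ G_{k+1}$ is convex on $(0,\infty)$ for every $k\ge1$.*

**Lemma A.1.** *Fix $v$. Let $x_0=0$ and $x_k=G_k^{-1}(v)$ for $k\ge1$. Let $\ell_k(m)=c_k+s_km$ be the line agreeing with $\psi_v$ at $x_k$ and $x_{k+1}$.*

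1. *$\psi_v$ is nondecreasing, and $\psi_v(m)=(1-v)m$ on $[0,x_1]$.*
2. *For every $k$ we have $c_k,s_k\ge0$, and $\psi_v\le\ell_k$ on all of $[0,\infty)$.*
3. *For $k\ge1$ and $m\in[x_k,x_{k+1}]$, we have $c_k>0$ and*
$$
\ell_k(m)-\psi_v(m)\le c_k\{1-\Psi(m,x_{k+1})\},
$$
*with equality when $k=1$.*

*Proof.* On $[x_k,x_{k+1}]$ we can take $c=k$ in (R1). Differentiation gives

$$
\psi_v'=G_k-v\ge0,\qquad\text{and}\qquad \psi_v''=f_k\quad(k\ge1).
$$

So $\psi_v$ is continuous, nondecreasing and convex on each piece, and part 1 follows. At $m=x_k$, with $k\ge1$, the event $\{\operatorname{Poi}(m)\ge k\}$ has probability $v$. Therefore

$$
\psi_v(x_k)=x_k\{G_{k-1}(x_k)-G_k(x_k)\}=x_kf_k(x_k). \tag{4}
$$

*Part 2.* We show that the slopes $s_k$ are nonincreasing. Clearly $s_1\le1-v=s_0$. For $k\ge1$, put $J_k=f_k\circ G_k^{-1}$.

The slope $s_k$ is the average of $G_k-v$ over $[x_k,x_{k+1}]$. Substitute $u=G_k(m)-v$, and note that $G_k(x_{k+1})-v=f_{k+1}(x_{k+1})=J_{k+1}(v)$. We find that $s_k$ is the mean of the probability density proportional to

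$$
\frac1{J_k(v+u)},\qquad 0\le u\le J_{k+1}(v). \tag{5}
$$

The convex function $G_k^{-1}\circ G_{k+1}$ has derivative $(J_{k+1}/J_k)\circ G_{k+1}$. It lies below the identity on $(0,\infty)$, so this derivative is at most one. Thus $J_{k+1}/J_k$ is nondecreasing and at most one, for every $k\ge1$.

Passing from $k$ to $k+1$ in (5) therefore shortens the interval and multiplies the density by a nonincreasing function. Hence $s_{k+1}\le s_k$. The polygon through the points $(x_k,\psi_v(x_k))$ is thus concave. It lies above $\psi_v$ and below every $\ell_k$. In particular, $c_k\ge\psi_v(0)=0$.

*Part 3.* Write $x=x_k$, $y=x_{k+1}$, $\delta=y-x$, $\theta=m-x$, $z=y-m$ and $f(t)=f_k(x+t)$. The error of linear interpolation is

$$
\ell_k(m)-\psi_v(m)=\int_0^\delta H(t)f(t)\,dt,\qquad
H(t)=\frac{\min(\theta,t)\{\delta-\max(\theta,t)\}}\delta .
$$

By (4), $\psi_v(y)=yf_{k+1}(y)=y\psi_v'(y-)$. Consequently

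$$
c_k=y\{\psi_v'(y-)-s_k\}=\frac y\delta\int_0^\delta tf(t)\,dt>0 .
$$

Now $H(t)/t$ is nonincreasing, while $e^tf(t)$ is nondecreasing and is constant when $k=1$. Chebyshev's association inequality, under the density proportional to $te^{-t}$ on $[0,\delta]$, gives

$$
\frac{\ell_k(m)-\psi_v(m)}{c_k}
\le\frac\delta y\,\frac{\int_0^\delta H(t)e^{-t}dt}{\int_0^\delta te^{-t}dt}
=\frac1y\left\{z-\frac{\delta\,\varphi(z)}{\varphi(\delta)}\right\}, \tag{6}
$$

with equality for $k=1$.

It remains to bound $\delta$. Since $G_{k+1}(y)=G_k(x)$, we have $\int_x^yf_{k+1}=f_{k+1}(x)$. Thus

$$
1=\int_0^\delta(1+t/x)^ke^{-t}\,dt\ge\int_0^\delta(1+t/x)e^{-t}\,dt .
$$

Evaluating the last integral gives $\delta\le\log(1+y)$, again with equality for $k=1$. As $\delta/\varphi(\delta)$ is decreasing, (6) and (3) complete the proof. ∎

### Proof of Proposition 3

Let $\rho\le\rho^*(m)$. Fix $v$ and choose $k$ with $m\in[x_k,x_{k+1}]$. By (R2) and Lemma A.1,

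$$
R_v(S)\le\sum_na_n\ell_k(\mathbb EY_n)\le\rho c_k+s_km=\ell_k(m)-(1-\rho)c_k\le\psi_v(m).
$$

The last step uses part 3 of the lemma if $k\ge1$. If $k=0$, it uses $\ell_0(m)=\psi_v(m)$. Now (R3) gives $S\le_{cx}\operatorname{Poi}(m)$.

Conversely, let $\rho>\rho^*(m)$, and let $y$ attain the minimum in (2). Put $x=y-\log(1+y)$ and $v=1-e^{-x}$. Then $G_1(x)=G_2(y)=v$, so $x_1=x$ and $x_2=y$.

The proof of Lemma 2.1 shows that $x<m<y$. Also $\rho>\Psi(m,y)>m/y$, so $x<m/\rho<y$. For every small $\lambda>0$ there are therefore $a_1,a_2>0$ with

$$
a_1+a_2=\rho,\qquad \lambda+a_1x+a_2y=m .
$$

Take comonotone $Y_1\sim\operatorname{Poi}(x)$ and $Y_2\sim\operatorname{Poi}(y)$. By (R2) and the equality case of Lemma A.1,

$$
R_v(S)-\psi_v(m)=\rho c_1+s_1(m-\lambda)-\psi_v(m)=\{\rho-\rho^*(m)\}c_1-s_1\lambda. \tag{7}
$$

This is positive for small $\lambda$, so domination fails. ∎

### From convex order to a stationary process

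The conditional distributions determine the stationary law, while the stationary law determines which conditional distributions give Poisson marginals. The next lemma resolves this circularity. We regard $M_i$ as a function of the $Np$ lagged counts.

**Lemma A.2.** *Assume the linear case, or the softplus response with $\max_i\rho_i<1$. Let $\gamma\in(0,1)$, and let $B\subset(0,\infty)^N$ be a compact box, possibly a single point. Suppose that, for each $\mu\in B$ and each joint law of the lagged counts with marginals $\operatorname{Poi}(\mu_q)$ at node $q$, the means $\mu_i'=\mathbb EM_i$ satisfy*

$$
\mu'\in B,\qquad M_i/\gamma\le_{cx}\operatorname{Poi}(\mu_i'/\gamma)\quad\text{for all }i .
$$

*Then every positive copula $C$ admits a geometrically ergodic Poisson-marginal solution of NGNAR type.*

*Proof.* Let $\mathcal C$ be the set of $Np$-dimensional copulas. It is convex, and compact in the uniform norm. For $\Gamma\in\mathcal C$ and $\mu\in B$, let $\pi=\pi_{\Gamma,\mu}$ be the law on $\mathbb N_0^{Np}$ with copula $\Gamma$ and the stated Poisson marginals.

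Let $\mathcal K$ be the set of arrays $K=\{K_i(m,\cdot)\}$, where $m$ runs over the countable range of $M_i$ and $K_i(m,\cdot)$ is a law on $\mathbb N_0$ with mean *at most* $m/\gamma$. This set is convex. By Markov's inequality and Fatou's lemma, it is compact in the product topology.

Given $K$, let $D_i(m)$ be the law of the binomial thinning $\gamma\circ Z$, where $Z\sim K_i(m,\cdot)$. Let $P_K$ be the transition matrix on $\mathbb N_0^{Np}$ that draws new counts with marginals $D_i(M_i)$ and copula $C$, and shifts the lags.

Map $(\Gamma,\mu,K)$ to the set of all $(\Gamma',\mu',K')\in\mathcal C\times B\times\mathcal K$ such that

- (i) $\Gamma'$ is a copula of $\pi P_K$;
- (ii) $\mu_i'=\mathbb E_\pi M_i$ for all $i$;
- (iii) $\sum_m\pi(M_i=m)K_i'(m,\cdot)=\operatorname{Poi}(\mu_i'/\gamma)$ for all $i$.

This set is convex. It is nonempty by Sklar's theorem, the hypothesis and (R3).

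The graph of the map is closed. Indeed, copulas are Lipschitz, so by Scheffé's lemma $\pi$ and each row of $P_K$ are continuous in total variation. Hence so is $\pi P_K$, and (i) and (iii) pass to limits. Condition (ii) passes to limits because $\mathbb E_\pi M_i^2$ is uniformly bounded.

A closed-graph map from a compact convex subset of a Hausdorff locally convex space to its nonempty convex subsets has a fixed point (Fan, 1952; Glicksberg, 1952). Take such a point $(\Gamma,\mu,K)$.

Taking means in (iii) and using (ii), we see that $K_i(m,\cdot)$ has mean exactly $m/\gamma$ whenever $\pi(M_i=m)>0$. For all other $m$, replace it by $\operatorname{Poi}(m/\gamma)$. This leaves $\pi P_K$ unchanged, and now every $D_i(m)$ has mean $m$.

By (iii), the new count at node $i$ is a $\gamma$-thinning of a $\operatorname{Poi}(\mu_i/\gamma)$ variable, so it is $\operatorname{Poi}(\mu_i)$. Thus $\pi P_K$ has the same marginals as $\pi$. By (i) it also has the same copula, so $\pi P_K=\pi$.

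Since $\gamma<1$, every $D_i(m)$ gives positive mass to zero. As $C$ is positive, the zero state can be reached in $p$ steps from every state, including itself, and it has a self-loop. The chain is therefore irreducible with respect to the point mass at zero, it is aperiodic, and finite sets are small.

Let $\mathbf A$ be the companion matrix of the entrywise absolute values of $A_1,\dots,A_p$. Its spectral radius is below some $\kappa<1$. Put $u^T=\mathbf 1^T\sum_{n\ge0}(\mathbf A/\kappa)^n$ and $V(x)=1+u^Tx$. Then $P_KV\le\kappa V+\text{constant}$, and $V$ has finite sublevel sets. Geometric ergodicity follows from the drift criterion of Meyn and Tweedie (2009, Theorem 15.0.1). ∎

### Proof of Proposition 4

*Part 1.* Apply Lemma A.2 with $B=\{\mu\}$, for which $\mu'=\mu$. By continuity of $\rho^*$, we can choose $\gamma\in(\max_i\rho_i,1)$ such that $\rho_i/\gamma\le\rho^*(\mu_i/\gamma)$ at every node satisfying (a). At these nodes Proposition 3 gives the required domination. It is trivial at nodes with $\rho_i=0$.

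At any remaining node, (b) holds. For $Y\sim\operatorname{Poi}(\mu_q)$, Jensen's inequality gives

$$
(\rho_i/\gamma)Y\le_{cx}(\rho_i/\gamma)\circ Y\sim\operatorname{Poi}(\rho_i\mu_q/\gamma).
$$

By (R2), (R3) and the monotonicity of $\psi_v$,

$$
R_v(M_i/\gamma)\le\sum_{j,q}\frac{a^{(j)}_{i,q}}{\rho_i}\,\psi_v(\rho_i\mu_q/\gamma)\le\psi_v(\mu_i/\gamma).
$$

*Part 2.* Take $x,y,a_1,a_2$ and $\lambda>0$ for which (7) is positive. Give nodes 1 and 2 no neighbours, and give node 3 both of them as neighbours, with weights $a_1/\rho$ and $a_2/\rho$. Set $p=1$, $\alpha=0$ and $\beta=\rho$, with intercepts $(x,y,\lambda)$.

The conditional means at nodes 1 and 2 are constant. A Poisson-marginal solution of NGNAR type must therefore have $D_1(x)=\operatorname{Poi}(x)$ and $D_2(y)=\operatorname{Poi}(y)$. Under the comonotone copula, $M_{3,t}$ then has the law of $S$ in (7). This contradicts $M_{3,t}\le_{cx}X_{3,t}\sim\operatorname{Poi}(m)$.

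For the Gaussian copulas, $M_{3,t}$ converges in law to $S$ as the correlation tends to one, with bounded second moments. So $R_v(M_{3,t})\to R_v(S)$, and the contradiction persists. ∎

### Comparing the two Poisson tails

**Lemma A.3.** *For each $\kappa>e-1$ there is an $m_0$ such that $\psi_{1-v}(m)\le\kappa\psi_v(m)$ whenever $m\ge m_0$ and $0<v\le1-e^{-m}$.*

*Proof.* It suffices to show that $\limsup\psi_{1-v}(m)/\psi_v(m)\le e-1$ along every admissible sequence with $m\to\infty$ and $v\to v_0\in[0,1]$. Let $Y\sim\operatorname{Poi}(m)$ and $h(z)=z\log z-z+1$, and fix $\varepsilon\in(0,\frac12)$. We use two bounds.

- **Upper bound.** If $\mathbb E(Y\mid E)=mz$, then $mh(z)\le\log\{1/P(E)\}$. This follows by optimising over $\theta$ in $e^{\theta mz}\le\mathbb Ee^{\theta Y}/P(E)$.
- **Lower bound.** Suppose that $\Lambda\to\infty$, that $mh(z)\le(1-\varepsilon)\Lambda$, and that $Q(E)\to1$, where $Q=\operatorname{Poi}(mz)$. Then eventually $P(E)\ge e^{-\Lambda}$. Indeed, $mh(z)$ is the relative entropy of $Q$ with respect to $\operatorname{Poi}(m)$, so $Q(E)\log\{1/P(E)\}\le mh(z)+\log2$.

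*Case $0<v_0<1$.* By the central limit theorem and uniform integrability, $\psi_v(m)/\sqrt m$ and $\psi_{1-v}(m)/\sqrt m$ have the same positive limit.

*Case $v_0=0$.* Put $\Lambda=\log(1/v)$ and $b=\sqrt{2m\Lambda}$. Since $h(z)\ge(1-z)^2/2$ on $[0,1]$, the upper bound and (R1) give $\psi_{1-v}(m)=R_v(-Y)\le vb$.

For the lower bound, take $mz=m+(1-\varepsilon)b$ and $E=\{Y\ge m+(1-2\varepsilon)b\}$. We have $h(z)\le(z-1)^2/2$ on $[1,\infty)$, and $Q(E)\to1$ by Chebyshev's inequality. So eventually $P(E)\ge v$, and $\psi_v(m)\ge v(1-2\varepsilon)b$. The limiting ratio is at most one.

*Case $v_0=1$.* Put $u=1-v$ and $\Lambda=\log(1/u)\le m$. Define $\eta\in(0,1]$ by $mh(1-\eta)=\Lambda$. As $h(1-\eta)\le\eta^2$, we have $m\eta^2\to\infty$.

Consider $h\{1+(e-1)\eta\}-h(1-\eta)$ as a function of $\eta\in[0,1]$. It vanishes at both endpoints and has zero derivative at $0$. Its second derivative changes sign once, from positive to negative. The function is therefore nonnegative, and the upper bound gives

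$$
\psi_{1-v}(m)=R_u(Y)\le u(e-1)m\eta .
$$

For the lower bound, take $z=1-(1-\varepsilon)\eta$ and $E=\{Y\le m-(1-2\varepsilon)m\eta\}$. Convexity gives $mh(z)\le(1-\varepsilon)\Lambda$, and Chebyshev's inequality gives $Q(E)\to1$. So eventually

$$
\psi_v(m)=R_u(-Y)\ge u(1-2\varepsilon)m\eta .
$$

Letting $\varepsilon\to0$ completes the proof. ∎

### Proof of Proposition 5

*Part 1.* Put $\rho=\rho^++\rho^-<1$ and $\nu=\lambda/(1-\rho^++\rho^-)$. Choose $\kappa>e-1$ and $\gamma\in(0,1)$ with $\rho^++\kappa\rho^-\le\gamma$. We verify the hypothesis of Lemma A.2 for $B=[\nu-1,\nu+1]^N$. Every lower bound imposed on $\nu$ will depend only on $\rho^\pm$.

For $\mu\in B$ we have $|\mathbb EL_i-\nu|\le\rho$. Also $0\le g(L_i)-L_i=g(-L_i)\le e^{-L_i}$. Each lagged count $Y$ satisfies $\mathbb Ee^{\pm(Y-\mathbb EY)}\le e^{(e-2)(\nu+1)}$. Since $\rho<1$, Hölder's inequality gives

$$
\mathbb Ee^{-L_i}\le\exp\{-(\nu-1)+(e-2)(\nu+1)\}.
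$$

This is at most $1-\rho$ for large $\nu$, so $\mu'\in B$.

Let $m=\mu_i'/\gamma$. For large $\nu$ we have $m\ge\max(\nu+1,m_0)$, with $m_0$ from Lemma A.3. Both $g(x)$ and $x-g(x)$ are increasing, so (R2) gives $R_v(M_i)\le R_v(L_i)$. For $v\le1-e^{-m}$, the monotonicity of $\psi_v$ and Lemma A.3 then give

$$
R_v(M_i)\le\rho^+\psi_v(m)+\rho^-\psi_{1-v}(m)\le\gamma\psi_v(m).
$$

For $v>1-e^{-m}$, positivity of $M_i$ and part 1 of Lemma A.1 give $R_v(M_i/\gamma)\le(1-v)m=\psi_v(m)$. Hence $M_i/\gamma\le_{cx}\operatorname{Poi}(m)$, and Lemma A.2 applies.

*Part 2.* Put $b=-\beta$ and $\nu=\lambda/(1+b)$. Suppose that solutions exist along a sequence $\lambda\to\infty$, with means $\mu_i$.

We have $\mu_i\le g(\lambda)\le\lambda+1$, so $\operatorname{Var}L_{i,t}\le\lambda+1$. Since $0\le g(x)-x^+\le\log2$,

$$
|\mu_i-\nu|\le1+\sqrt{\lambda+1}+|\mathbb EL_{i,t}-\nu|
\le1+\sqrt{\lambda+1}+b\max_q|\mu_q-\nu| .
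$$

As $b<1$, it follows that $\mu_i=\nu+O(\sqrt\nu)$ at every node.

Let $i$ have the single neighbour $q$, and put $n=\lceil\lambda/b\rceil$. On $\{X_{q,t-1}=n\}$ we have $M_{i,t}\le\log2$, so $P(X_{i,t}=0\mid\mathcal F_{t-1})\ge1-\log2$. Therefore

$$
e^{-\mu_i}\ge(1-\log2)\,P\{\operatorname{Poi}(\mu_q)=n\}.
$$

Take logarithms, divide by $\nu$ and use Stirling's formula. Since $n/\nu\to1+1/b$, we obtain $h(1+1/b)\ge1=h(e)$. As $h$ is increasing on $[1,\infty)$, this means $b\le1/(e-1)$, a contradiction. ∎

## References

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* 8, 261–275.

Armillotta, M. and Fokianos, K. (2024). Count network autoregression. *J. Time Ser. Anal.* 45, 584–612.

Blight, P. A. (1989). Time series formed from the superposition of discrete renewal processes. *J. Appl. Probab.* 26, 189–195.

Côté, B., Cossette, H. and Marceau, E. (2024). Tree-structured Markov random fields with Poisson marginal distributions. arXiv:2408.13649.

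Cui, Y. and Lund, R. (2009). A new look at time series of counts. *Biometrika* 96, 781–792.

Daly, F. (2016). Negative dependence and stochastic orderings. *ESAIM Probab. Stat.* 20, 45–65.

Dhaene, J., Denuit, M., Goovaerts, M. J., Kaas, R. and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. *Insurance Math. Econom.* 31, 3–33.

Du, J.-G. and Li, Y. (1991). The integer-valued autoregressive (INAR($p$)) model. *J. Time Ser. Anal.* 12, 129–142.

Fan, K. (1952). Fixed-point and minimax theorems in locally convex topological linear spaces. *Proc. Natl. Acad. Sci. USA* 38, 121–126.

Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proc. Amer. Math. Soc.* 3, 170–174.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 713–721.

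Holley, R. A. and Liggett, T. M. (1975). Ergodic theorems for weakly interacting infinite systems and the voter model. *Ann. Probab.* 3, 643–663.

Jacobs, P. A. and Lewis, P. A. W. (1978). Discrete time series generated by mixtures I. *J. R. Stat. Soc. B* 40, 94–105.

Jia, Y., Kechagias, S., Livsey, J., Lund, R. and Pipiras, V. (2023). Latent Gaussian count time series. *J. Amer. Statist. Assoc.* 118, 596–606.

Kong, J. and Lund, R. (2023). Poisson count time series. arXiv:2310.10798.

Liu, H. and Nason, G. (2023). New methods for network count time series. arXiv:2312.01944.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

McKenzie, E. (1985). Some simple models for discrete variate time series. *Water Resour. Bull.* 21, 645–650.

McKenzie, E. (1988). Some ARMA models for dependent sequences of Poisson counts. *Adv. Appl. Probab.* 20, 822–835.

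Meyn, S. and Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematical Centre Tracts 7, Amsterdam.

Weiß, C. H., Zhu, F. and Hoshiyar, A. (2022). Softplus INGARCH models. *Statist. Sinica* 32, 1099–1120.

Zhu, R. and Joe, H. (2006). Modelling count data time series with Markov processes based on binomial thinning. *J. Time Ser. Anal.* 27, 725–738.
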